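\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CD}{\textsc{Countdown}}

\title{Minimax-Regret Active Learning from One-Sided Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical active learners choose labels using scores produced by a black-box training procedure. We determine how well such a learner can compete with the best adaptive labeling policy, under a one-sided assumption on the scores. Call a training run \emph{sound} if its scores come from a class of size at most $e^D/n$, where $n$ is the pool size, and sum to at most $D$ on the labeled points. We assume that, averaged over the training noise, the sound runs give each unlabeled point a score of at least $\alpha$ times the model's expected error there. Uncertainty may be overstated, and unsound runs may be adversarial. Expectations are under a prior that the learner does not know, and labels may carry any conditionally independent noise.

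We give a parameter-free rule that takes $O(n)$ time per round. After $T$ rounds of $b$ labels, its Bayes risk exceeds the risk of every $k$-label adaptive policy, for every loss in $[0,1]$, by at most
\[
O\left(\sqrt{\frac{k\log n}{\alpha T\log(1+b/D)}}\right).
\]
The square root disappears against policies of zero risk. Both rates, capped at one, are optimal up to absolute constants when the pool is polynomially larger than $k$ and $bT$ and $D\ge\log(2n^2)$. In that regime, for $b\le D$, an infinite ensemble does not improve the worst-case rate. Rules that forget past scores can need $\Omega(\sqrt n)$ labels where ours needs $O(\log^2n)$.
\end{abstract}

\section{Introduction}

Labels are the expensive part of many learning problems, and active learning tries to buy only the useful ones. In practice it runs in a loop: train a model, let it score the unlabeled points, label a batch with high scores, and repeat. The scores come from a training procedure that is random, is not Bayesian, and sometimes diverges. Ensembles average out part of this noise at a multiple of the training cost~\cite{beluch}.

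Baykal, Liebenwein, Gal, Feldman and Rus~\cite{baykal} asked whether one model per round can be made as reliable as an infinite ensemble. They treated pool points as sleeping experts and bounded the dynamic regret of an algorithm called \textsc{AdaProd}$^+$. Their bound requires bounded scores and sampling probabilities of at most $1/b$, and it is sublinear only under small drift. Moreover, their regret is measured in the scores themselves, along the learner's own trajectory. It does not say whether the labels bought are as useful as those that another strategy would have bought.

Guarantees of that stronger kind are known for learners that maintain a posterior, or a similar weighting of the hypotheses. Examples are generalized binary search~\cite{dasgupta}, its noisy extensions~\cite{gkr,chk}, and the competitive algorithms of~\cite{pz,zpn}. The analyses of query by committee~\cite{qbc} and diameter-based learning~\cite{td} use posterior samples. Analyses of uncertainty sampling~\cite{ml,rb} treat particular models and do not compare with the optimal policy. We know of no earlier comparison with the optimal policy when the scores come from a black box and may be far from the true uncertainty.

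This paper gives such a comparison and shows that it is tight. The main assumption is one-sided: the trainer must not be overconfident by more than a factor $1/\alpha$. Only runs that fit the labeled data with scores of complexity $D$ count toward this requirement (Sec.~\ref{sec:caution}). For $n$ points, $T$ rounds of $b$ labels, and a competitor that uses $k$ labels, put
\begin{equation}\label{eq:rate}
\eps_*=\min\left\{1,\ \frac{k\log n}{\alpha\,T\log(1+b/D)}\right\}.
\end{equation}
With risks averaged over an unknown prior on the target, we:
\begin{enumerate}
\item Give a parameter-free, scale-free rule, \CD, whose regret in Bayes risk against every adaptive $k$-label policy is $O(\sqrt{\eps_*})$, and $O(\eps_*)$ if the policy has zero risk. It needs no bound on drift, noise level or sampling probabilities (Theorem~\ref{thm:main}).
\item Prove matching lower bounds in all six parameters for large $n\ge\max\{k,bT\}^5$ and $D\ge\log(2n^2)$. For $b\le D$ they also hold for rules that see an infinite ensemble in every round (Theorem~\ref{thm:lower}).
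\item Show that memoryless rules can need $\Omega(\sqrt n)$ labels where $O(\log^2 n)$ suffice, and that on large pools exponential weights with any fixed learning rate pays $1/\alpha^2$ in place of $1/\alpha$ (Theorem~\ref{thm:sep}).
\end{enumerate}

\section{Background \& Problem Formulation}

The pool is $[n]$ with $n\ge3$, and labels lie in a finite set $\YY$. An \emph{array} $f$ assigns to each point $i$ a distribution $f(i)$ on $\YY$. A target $\theta^*\in\Theta$ is drawn from a prior $\pi$. Given $\theta^*$, the labels $Y_i\sim f_{\theta^*}(i)$ are independent, and each is drawn only once. Taking $\theta^*=Y$ covers noiseless labels with any joint law, and taking $\pi$ to be a point mass covers a fixed target. Logarithms are natural unless marked otherwise, and
\[
H^2(p,q)=1-\sum\nolimits_y\sqrt{p(y)q(y)}
\]
is the squared Hellinger distance. For two point masses it is the indicator that they differ.

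Learning takes $T$ rounds with batch size $b$, where $bT\le n$. Let $S_t$ be the set labeled after round $t$, with $S_0=\emptyset$, and let $U_t=[n]\setminus S_t$. Round $t$ has two steps.
\begin{enumerate}
\item The \emph{trainer} draws an independent seed $\xi_t$. It produces an array $\hat f_t$, its model, and scores $g_t\in[0,\infty)^n$. Both may be any functions of $\xi_1,\dots,\xi_t$ and the labeled batches so far. This includes training from scratch and incremental training.
\item The \emph{acquisition rule} labels a batch $B_t\subseteq U_{t-1}$ of at most $b$ points. It sees the trainer's outputs and the acquired labels, but it does not know $\pi$.
\end{enumerate}

\subsection{Greedy Selection \& Ensembles}\label{sec:greedy}

An ensemble removes the variance of the scores but keeps their bias. Suppose that one point $z$ matters, and that in each round the trainer reports equal uncertainty about $z$ and about a fresh block of irrelevant points. Every member of the ensemble may do the same, in which case greedy selection spends its labels on the blocks. The point $z$ stands out only because it \emph{remains} uncertain from round to round. Our method is built to detect this.

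\subsection{Regret Against Adaptive Policies}

A \emph{competitor} $\rho$ is a possibly randomized policy that knows $\pi$ and the arrays $f_\theta$. It queries distinct points one at a time and then outputs an action $a$. Let $Q$ be the set that it queries on the labels $Y$, and suppose $\E|Q|\le k$. Every ensemble method with a budget of $k$ labels is a competitor, and so is the optimal $k$-label policy.

Fix a loss $L(\theta^*,a)\in[0,1]$, such as the test error of a classifier $a$ or the indicator that this error exceeds a threshold. Let $R_\rho$ be the competitor's expected loss. Let $R_T$ be the Bayes risk of the acquired set, that is, the least expected loss of an action computed from $S_T$ and its labels. The \emph{regret} is $R_T-R_\rho$.

We also bound a quantity that measures the trained models directly. Choose $\tau\in[T]$ uniformly and run $\rho$, answering with the true label on $S_{\tau-1}$ and with a draw from $\hat f_\tau(i)$ at any other point $i$. The expected loss of the resulting action is the \emph{replay risk} $\hat R_T$. The replay buys no further labels, so $R_T\le\hat R_T$.

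\subsection{One-Sided Uncertainty}\label{sec:caution}

Scores that are always $0$, or always $1$, carry no information. The next two definitions exclude these two extremes.

\begin{definition}[Sound runs]
Fix $D\ge\log n$ and sets $\FF_t\subset[0,1]^n$ with $|\FF_t|\le e^D/n$. The sets may depend on $\xi_1,\dots,\xi_t$ but not on the acquired data. The scores $g_t$ are \emph{sound} if some $\phi$ in the convex hull of $\FF_t$ satisfies
\[
g_t\le\phi\ \text{ coordinatewise}\qquad\text{and}\qquad\sum\nolimits_{i\in S_{t-1}}\phi_i\le D.
\]
We put $\tilde g_t=g_t$ if $g_t$ is sound and $\tilde g_t=0$ otherwise.
\end{definition}

\begin{definition}[Cautious trainers]
Given the history before round $t$, let
\[
\bar g_{t,i}=\E_{\xi_t}\,\tilde g_{t,i},\qquad
e_{t,i}=\E_{\xi_t,\theta^*}\,H^2\bigl(f_{\theta^*}(i),\hat f_t(i)\bigr),
\]
where $\theta^*$ follows its posterior. For $\alpha\in(0,1]$, the trainer is \emph{$(\alpha,D)$-cautious} if $\bar g_{t,i}\ge\alpha\,e_{t,i}$ for every history and every $i\in U_{t-1}$.
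\end{definition}

Thus $\bar g_t$ is the mean score of an infinite ensemble in which unsound members count as zero. A single run may miss every important point, and $\bar g_t$ may be large on irrelevant ones. The acquisition rule is not told $\alpha$, $D$, $\FF_t$, or which runs are sound.

\section{Method}

\subsection{Background}

Our starting point is online set cover~\cite{alon}, in the form that Dasgupta, Hsu, Poulis and Zhu~\cite{dhpz} used to teach a black-box learner. Their teacher gives each point a fixed exponential threshold, doubles the weights of misclassified points, and presents a point when its weight crosses the threshold. We take the fixed thresholds from their work. Their teacher knows every label, however, and competes with a fixed teaching set. An active learner sees only scores, has a fixed batch size, and must compete with adaptive policies.

Stochastic batch acquisition~\cite{kirsch} also perturbs greedy selection, but it redraws its noise in each round and keeps no record of earlier scores.

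\subsection{\CD}

Alg.~\ref{alg:cd} gives each point a random budget of about $\log n$. In each round the budgets run down at speeds equal to the scores, until $b$ of them reach zero. Those points are labeled, and the others carry what remains into the next round.

\begin{algorithm}[h]
\caption{\CD}\label{alg:cd}
\begin{algorithmic}[1]
\STATE For each $i\in[n]$, draw $E_i\sim\mathrm{Exp}(1)$ independently and set $r_i\gets\log(1+nE_i)$
\FOR{$t=1,\dots,T$}
\STATE Receive $g_t$ and let $A\gets\{i\in U_{t-1}:g_{t,i}>0\}$
\IF{$|A|<b$}
\STATE $B_t\gets A$; \ $\lambda_t\gets\infty$
\ELSE
\STATE $B_t\gets$ the $b$ points of $A$ with the smallest ratios $r_i/g_{t,i}$; \ $\lambda_t\gets\max_{i\in B_t}r_i/g_{t,i}$
\STATE $r_i\gets r_i-\lambda_tg_{t,i}$ for all $i\in A\setminus B_t$
\ENDIF
\STATE Label $B_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With linear-time selection, a round takes $O(n)$ time and memory. Multiplying $g_t$ by a positive number changes neither the batch nor the remaining budgets. Our assumptions therefore need to hold only after some rescaling of each round's scores. Scale-freeness and removal of the $1/b$ cap were both left as future work in~\cite{baykal}.

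\subsection{Choice of Scores}\label{sec:examples}

\paragraph{Softmax uncertainty.} Take $\theta^*=Y$. Suppose the trainer picks one of at most $e^D/n$ networks, predicts its top label, and scores a point by one minus the top probability. On a labeled point this score is at most the cross-entropy. So every run with total training cross-entropy at most $D$ is sound. Caution says that the probability of a mistake at a point is at most $1/\alpha$ times the expected sound score there.

\paragraph{Changed predictions.} Take $\theta^*=Y$ again. Suppose the trainer returns any $h_t$ in a finite class $\mathcal H$ that fits the labeled data, and let $g_{t,i}=\one\{h_t(i)\ne h_{t-1}(i)\}$, with $h_0\in\mathcal H$ arbitrary. The two classifiers agree on all labeled points outside the last batch, so every run is sound for $D=\max\{b,\log(n|\mathcal H|^2)\}$. Caution says that a change of prediction is at least $\alpha$ times as likely as a mistake.

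\paragraph{Noisy labels and failing runs.} Let $\Theta$ be finite. Train twice per round and score each point by $H^2$ between the two predictions. Suppose that each run independently returns a posterior sample with probability $p$, and an adversarial array otherwise. Then Theorem~\ref{thm:main} bounds $R_T$ with $\alpha=p^2$, $D=2\log(n|\Theta|)$ and an overconfidence term $\omega\le1/n$, at any noise level (Sec.~\ref{app:example}).

\section{Analysis}

The analysis has two steps. We first show that no point can collect much sound score while it remains unlabeled. We then show that a model which is inadequate for the competitor's purpose must have large expected error on $Q$. Although the competitor is adaptive, $Q$ is the same set in every round. This is why no drift term appears. Full proofs are in Sec.~\ref{app:upper}. Throughout,
\[
\lambda=\log\Bigl(1+\frac{b}{10D}\Bigr)\ \ge\ \tfrac1{10}\log(1+b/D).
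\]

\subsection{Cumulative Scores}

\begin{lemma}[No Point Stays Informative]\label{lem:cum}
Fix any trainer, labels and seeds. For every $i\in[n]$, \CD\ ensures
\[
\E\sum_{t=1}^T\tilde g_{t,i}\,\one\{i\in U_{t-1}\}\le\frac{5\log(1+n)}{\lambda},
\]
where the expectation is over the budgets.
\end{lemma}

The lemma uses neither a prior nor caution, and its bound does not grow with $T$. For instance, take changed predictions as scores and $b=1$. For any consistent trainer, each point's prediction then changes $O(\log(n|\mathcal H|)\log n)$ times in expectation.

\subsection{Policy Regret}

For a deterministic policy and an array $f$, let $P_f$ be the law of its \emph{transcript}, the sequence of its queries and answers, when the answers are drawn from $f$.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix a deterministic policy and an array $\hat f$. Let $f$ be a random array and put $e_i=\E H^2(f(i),\hat f(i))$. Let $Q$ be the set queried when the answers are drawn from $f$. Then
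\[
\E H^2(P_f,P_{\hat f})\le192\,\E\sum\nolimits_{i\in Q}e_i .
\]
\end{lemma}

The Hellinger chain rule~\cite{jayram,foster} gives a similar bound with the sum taken over the queries made on $\hat f$, but that set changes with every retraining. Likewise, it is known that an unconcentrated posterior has \emph{some} informative point~\cite{dasgupta,zpn}. Lemma~\ref{lem:transfer} places the error on the true query set, where Lemma~\ref{lem:cum} controls it.

The main theorem applies to every trainer. It charges for overconfidence only on the competitor's queries, through
\[
\omega=\frac1T\,\E\sum_{t=1}^T\ \sum_{i\in Q\cap U_{t-1}}\bigl(e_{t,i}-\bar g_{t,i}/\alpha\bigr)_+ .
\]
For an $(\alpha,D)$-cautious trainer, $\omega=0$.

\begin{theorem}[Policy Regret]\label{thm:main}
For every prior, trainer, $\alpha\in(0,1]$, loss in $[0,1]$ and competitor with $\E|Q|\le k$, \CD\ satisfies
\[
\sqrt{R_T}\le\sqrt{\hat R_T}\le\sqrt{R_\rho}+\sqrt{\eps_T},
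\qquad
\eps_T=\frac{2000\,k\log(1+n)}{\alpha\lambda T}+400\,\omega .
\]
In particular, if the trainer is $(\alpha,D)$-cautious, then $R_T-R_\rho=O\bigl(\sqrt{R_\rho\,\eps_*}+\eps_*\bigr)$.
\end{theorem}

The algorithm knows neither the loss nor $k$, so the bound holds for all of them simultaneously. For a cautious trainer and $b\le D$, a budget of $O(kD\log n/(\alpha\eps))$ labels gives risk at most $2R_\rho+\eps$. Without noise, the guarantee passes to the trainer's own classifier.

\begin{corollary}[Accuracy of the Trained Model]\label{cor:model}
Let $\Theta\subseteq\YY^n$ and $Y=\theta^*$, and let $\mathrm{dist}$ be a pseudometric on $\YY^n$. Suppose some algorithm using at most $k$ labels learns every $\theta\in\Theta$ to distance $\gamma$ with probability at least $3/4$. Suppose the trainer is $(\alpha,D)$-cautious and its model is always some $\theta_t\in\Theta$ that fits the acquired labels. Then, for $\tau$ uniform on $[T]$, \CD\ gives
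\[
\Pr\bigl[\mathrm{dist}(\theta_\tau,\theta^*)>2\gamma\bigr]\le\eps_T .
\]
\end{corollary}

\section{Results}

We now compare \CD\ with other acquisition rules by means of lower bounds, proved in Sec.~\ref{app:lower}. In this section $n$ exceeds an absolute constant and $D\ge\log(2n^2)$. An \emph{instance} consists of a prior, label arrays, a loss, a competitor using at most $k$ labels, and an $(\alpha,D)$-cautious trainer. The rule may know all numerical parameters and the loss. In every instance below, all runs are sound.

\subsection{Optimality \& Comparison to Ensembles}

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $\alpha\in(0,1]$ and positive integers $k,b,T$ with $\max\{k,bT\}\le n^{1/5}$. For every acquisition rule there are
\begin{enumerate}
\item[(a)] a noiseless instance with $R_\rho=0$ and $R_T\ge c\,\eps_*$, and
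\item[(b)] a noisy instance with $R_T-R_\rho\ge c\sqrt{\eps_*}$.
\end{enumerate}
If in each round the rule sees the trainer's output for every value of the seed, the same bounds hold with $b/D$ in place of $\log(1+b/D)$ in~\eqref{eq:rate}.
\end{theorem}

In this range the minimax regret is therefore $\Theta(\sqrt{\eps_*})$, and it is $\Theta(\eps_*)$ against competitors of zero risk. The batch size has a transition at $b=D$. Below it, the rate depends on $b$ and $T$ only through the label budget $bT$, and one call to the trainer per round is as good as an infinite ensemble in the worst case. Above it, a larger batch helps only logarithmically.

\subsection{Comparison to Greedy and Expert Algorithms}

Call a rule \emph{memoryless} if, given the past, it is equally likely to pick any two unlabeled points whose current scores agree for every seed. This includes uniform sampling and the softmax and power rules of~\cite{kirsch}. It also includes greedy selection with random tie-breaking, on one model's scores or on an ensemble's mean scores.

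For $b=1$, \emph{exponential weights} with rate $\eta\ge0$ picks $i\in U_{t-1}$ with probability proportional to $\exp(\eta\sum_{s\le t}g_{s,i})$.

\begin{theorem}[Separations]\label{thm:sep}
In each of the following cases there is a noiseless instance with $k=1$, $R_\rho=0$ and $R_T\ge1/4$.
\begin{enumerate}
\item[(a)] The rule is memoryless, $\alpha=1$, $D=\log(2n^2)$ and $bT\le\sqrt n/4$.
\item[(b)] The rule is exponential weights with any fixed rate, $\alpha\le1/8$, and
\[
T\le\min\bigl\{n^{1/5},\ D\log n/(2560\,\alpha^2)\bigr\}.
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, \CD\ with $b=1$ reaches any fixed positive risk with $O(\log^2n)$ labels in case (a) and $O(D\log n/\alpha)$ labels in case (b).

\section{Conclusion}

An acquisition rule can compete with the optimal adaptive policy without a posterior or an ensemble. It is enough that the trainer's sound runs do not understate its expected error by more than a bounded factor. Under this assumption, a small change to greedy selection attains the minimax regret on large pools. Each point receives a random budget once, and its scores are charged to that budget across rounds.

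\begin{thebibliography}{99}\small
\bibitem{beluch} W.~Beluch, T.~Genewein, A.~N\"urnberger, J.~K\"ohler. The power of ensembles for active learning in image classification. CVPR, 2018.
\bibitem{baykal} C.~Baykal, L.~Liebenwein, O.~Gal, D.~Feldman, D.~Rus. Low-regret active learning. arXiv:2104.02822, 2021.
\bibitem{dasgupta} S.~Dasgupta. Analysis of a greedy active learning strategy. NIPS, 2004.
\bibitem{gkr} D.~Golovin, A.~Krause, D.~Ray. Near-optimal Bayesian active learning with noisy observations. NIPS, 2010.
\bibitem{chk} Y.~Chen, S.~H.~Hassani, A.~Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334, 2016.
\bibitem{pz} E.~Price, Y.~Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.
\bibitem{zpn} Y.~Zhou, E.~Price, T.~Nguyen. Near-polynomially competitive active logistic regression. AISTATS, 2025.
\bibitem{qbc} Y.~Freund, H.~S.~Seung, E.~Shamir, N.~Tishby. Selective sampling using the query by committee algorithm. Machine Learning 28, 1997.
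\bibitem{td} C.~Tosh, S.~Dasgupta. Diameter-based active learning. ICML, 2017.
\bibitem{ml} S.~Mussmann, P.~Liang. On the relationship between data efficiency and error for uncertainty sampling. arXiv:1806.06123, 2018.
\bibitem{rb} A.~Raj, F.~Bach. Convergence of uncertainty sampling for active learning. arXiv:2110.15784, 2021.
\bibitem{alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, J.~Naor. The online set cover problem. SIAM Journal on Computing 39, 2009.
\bibitem{dhpz} S.~Dasgupta, D.~Hsu, S.~Poulis, X.~Zhu. Teaching a black-box learner. ICML, 2019.
\bibitem{kirsch} A.~Kirsch, S.~Farquhar, P.~Atighehchian, A.~Jesson, F.~Branchaud-Charron, Y.~Gal. Stochastic batch acquisition: A simple baseline for deep active learning. TMLR, 2023.
\bibitem{jayram} T.~S.~Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX--RANDOM, 2009.
\bibitem{foster} D.~Foster, Y.~Han, J.~Qian, A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
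\bibitem{jiang} Y.~Jiang, V.~Nagarajan, C.~Baek, J.~Z.~Kolter. Assessing generalization of SGD via disagreement. ICLR, 2022.
\end{thebibliography}

\appendix

\section{Analysis}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:cum}}

With the labels and seeds fixed, the sets $\FF_t$ are fixed and $g_t$ is a function of $B_1,\dots,B_{t-1}$. Ties among the ratios have probability zero. Let $\GG_t$ be generated by $B_1,\dots,B_t$ and $(E_i)_{i\in S_t}$.

Let $G_{t,i}$ be the budget that point $i$ has spent after round $t$. It equals $\log(1+nE_i)$ on $S_t$ and $\sum_{s\le t}\lambda_sg_{s,i}$ on $U_t$, with $\infty\cdot0=0$. Put
\[
x_{t,i}=(e^{G_{t,i}}-1)/n .
\]
These numbers are $\GG_t$-measurable, with $x_{t,i}=E_i$ on $S_t$ and $x_{t,i}<E_i$ on $U_t$.

We view round $t$ in continuous time $u\ge0$. For $i\in U_{t-1}$ let
\[
y_i(u)=(x_{t-1,i}+1/n)\,(e^{ug_{t,i}}-1),
\]
and say that $i$ \emph{expires} when $y_i(u)$ reaches $E_i-x_{t-1,i}$. This happens at $u=r_i/g_{t,i}$. Hence $\lambda_t$ is the time of the $b$th expiry, and
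\begin{equation}\label{eq:inc}
x_{t,i}-x_{t-1,i}=\min\{y_i(\lambda_t),\ E_i-x_{t-1,i}\}.
\end{equation}

\begin{lemma}[Properties of the Budgets]\label{lem:budgets}
For every $t\ge0$:
\begin{enumerate}
\item[(a)] Given $\GG_t$, the variables $E_i-x_{t,i}$ for $i\in U_t$ are independent and $\mathrm{Exp}(1)$.
\item[(b)] For each fixed $\phi\in[0,1]^n$, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:gen}
\sum\nolimits_{i\in[n]}\phi_ix_{t,i}\le2\sum\nolimits_{i\in S_t}\phi_i+2D .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (a) holds for $t=0$. Given $\GG_{t-1}$, revealing $B_t$ and $(E_i)_{i\in B_t}$ determines $\lambda_t$. It imposes on the remaining points exactly the separate constraints $E_i>x_{t,i}$. The memoryless property completes the induction.

For (b), let $E\sim\mathrm{Exp}(1)$ and $a\in[0,1/2]$. The process $y\mapsto e^{a\min\{y,E\}}(1-a)^{\one\{E\le y\}}$ has mean
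\[
e^{(a-1)y}+(1-a)\int_0^ye^{(a-1)v}\,dv=1,
\]
and by the memoryless property it is a martingale. Define
\[
M_t=\prod\nolimits_{i\in[n]}e^{\phi_ix_{t,i}/2}\,(1-\phi_i/2)^{\one\{i\in S_t\}} .
\]
Condition on $\GG_{t-1}$. By (a) and~\eqref{eq:inc}, $M_t/M_{t-1}$ is a product of independent martingales of the above form, run on the deterministic clocks $y_i(u)$ and evaluated at the stopping time $u=\lambda_t$. The product is a nonnegative martingale in $u$. Optional stopping and Fatou's lemma give $\E[M_t\mid\GG_{t-1}]\le M_{t-1}$, including when $\lambda_t=\infty$.

Thus $\E M_t\le1$ and $\Pr[\log M_t>D]\le e^{-D}$. Since $\log(1-\phi_i/2)\ge-\phi_i$, the inequality $\log M_t\le D$ implies~\eqref{eq:gen}.
\end{proof}

Let $\mathcal E_t\in\GG_{t-1}$ be the event that~\eqref{eq:gen} holds at time $t-1$ for all $\phi\in\FF_t$. It fails with probability at most $|\FF_t|e^{-D}\le1/n$. The inequality is linear in $\phi$, so on $\mathcal E_t$ it holds on the convex hull as well. If $\mathcal E_t$ holds and $g_t$ is sound, then
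\[
\sum\nolimits_ig_{t,i}\,(x_{t-1,i}+1/n)\le4D+1\le5D .
\]
For $g\in[0,1]$ we have $e^{\lambda g}-1\le g(e^\lambda-1)$. By Lemma~\ref{lem:budgets}(a), the conditional expected number of expiries by time $\lambda$ is then at most
\[
\sum\nolimits_{i\in U_{t-1}}y_i(\lambda)\le5D(e^\lambda-1)=b/2 .
\]
Markov's inequality gives $\Pr[\lambda_t>\lambda\mid\GG_{t-1}]\ge1/2$ in this case. Since $\tilde g_{t,i}\le1$ is $\GG_{t-1}$-measurable,
\[
\E\sum_t\tilde g_{t,i}\one\{i\in U_{t-1}\}\le\frac Tn+2\,\E\sum_t\tilde g_{t,i}\one\{i\in U_{t-1},\ \lambda_t>\lambda\}.
\]
In the last sum, the round in which $i$ is labeled contributes at most $1$. Every other contributing round deducts at least $\lambda\tilde g_{t,i}$ from the budget of $i$. So the sum is at most $1+\log(1+nE_i)/\lambda$. By Jensen's inequality the right side is at most $3+2\log(1+n)/\lambda$. The lemma follows because $\lambda\le\log(1+n)$. \qed

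\subsection{Proof of Lemma~\ref{lem:transfer}}

Write $P[F]$ for the mean of $F$ under $P$. If $0\le F\le c$, the triangle inequality for $\sqrt{FP}$ and $\sqrt{FP'}$ in $L^2$ gives
\begin{equation}\label{eq:tri}
\sqrt{P[F]}\le\sqrt{P'[F]}+\sqrt{2c\,H^2(P,P')}.
\end{equation}

\paragraph{The chain rule.} For completeness we first prove the following version of the chain rule of~\cite{jayram,foster}. For every deterministic policy and fixed arrays $f,\hat f$,
\begin{equation}\label{eq:chain}
H^2(P_f,P_{\hat f})\le8\,P_{\hat f}\Bigl[\sum\nolimits_{i\text{ queried}}H^2(f(i),\hat f(i))\Bigr].
\end{equation}
Work under $P_{\hat f}$. Let $Z_j$ be the square root of the likelihood ratio of $f$ to $\hat f$ on the first $j$ answers, and let $a_j$ be $H^2(f(i),\hat f(i))$ at the $j$th query. After the policy stops, keep $Z_j$ constant and put $a_j=0$. Then $\E[Z_j\mid\text{past}]=Z_{j-1}(1-a_j)$, the process $Z_j^2$ is a supermartingale, and $H^2(P_f,P_{\hat f})=1-\E Z_n$.

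Let $\sigma$ be the first $j$ with $Z_j\ge3$, or $n$ if there is none. Then
\[
h:=1-\E Z_\sigma=\E\sum_{j\le\sigma}Z_{j-1}a_j\le3\,\E\sum_ja_j,
\qquad \E(Z_\sigma-1)^2\le2h .
\]
We have $Z_n\ge Z_\sigma\one\{Z_\sigma<3\}$, and $z\le\frac34(z-1)^2$ for $z\ge3$. Hence
\[
1-\E Z_n\le h+\E\bigl[Z_\sigma\one\{Z_\sigma\ge3\}\bigr]\le\tfrac52h,
\]
which proves~\eqref{eq:chain}.

\paragraph{Changing the query set.} Now let $f$ be random and put $\bar P=\E P_f$. For a transcript, let $A$ be the sum of $e_i$ over its queries and let $F=\min\{A,1/64\}$. The right side of the lemma is $192\,\bar P[A]$.

Truncate the policy by stopping it just before any query that would raise the running sum of the $e_i$ above $1/64$. Use primes for the transcript laws of the truncated policy. Truncation occurs exactly on the event $K=\{A>1/64\}$. Therefore $F$ is a function of the truncated transcript, and the sum of the $e_i$ along that transcript is at most $F$.

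The law $P'_{\hat f}$ does not depend on $f$. Convexity of $H^2$ and the average of~\eqref{eq:chain} over $f$ give
\begin{equation}\label{eq:trunc}
H^2(\bar P',P'_{\hat f})\le\E H^2(P'_f,P'_{\hat f})\le8\,P_{\hat f}[F].
\end{equation}
Applying~\eqref{eq:tri} with $c=1/64$ yields $\sqrt{P_{\hat f}[F]}\le\sqrt{\bar P[F]}+\frac12\sqrt{P_{\hat f}[F]}$. Thus $P_{\hat f}[F]\le4\bar P[F]$.

The two policies have the same transcripts outside $K$. By the AM--GM inequality, the truncated transcripts in $K$ contribute at most $\frac12(P_f(K)+P_{\hat f}(K))$ to $\sum\sqrt{P'_fP'_{\hat f}}$. Hence
\[
H^2(P_f,P_{\hat f})\le H^2(P'_f,P'_{\hat f})+\tfrac12\bigl(P_f(K)+P_{\hat f}(K)\bigr).
\]
Average over $f$, and use~\eqref{eq:trunc} and $\one_K\le64F$:
\[
\E H^2(P_f,P_{\hat f})\le40\,P_{\hat f}[F]+32\,\bar P[F]\le192\,\bar P[F]\le192\,\bar P[A].
\]
This proves the lemma. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:model}}

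Given the seeds and budgets, each batch is a function of the labels acquired earlier. So, conditionally on the seeds, the budgets and the data acquired up to any round, $(\theta^*,Y)$ has its prior law conditioned on those labels. In particular, given $\theta^*$ as well, the other labels remain independent with laws $f_{\theta^*}(i)$. This also shows that the replayed action is independent of $\theta^*$ given the final labeled set, which justifies $R_T\le\hat R_T$.

Fix $t$. Condition on the budgets, the seeds $\xi_1,\dots,\xi_t$, the data acquired before round $t$, and the competitor's coins. Let $f$ and $\hat f$ be the arrays $f_{\theta^*}$ and $\hat f_t$, with the entry at each $i\in S_{t-1}$ replaced by the point mass at $Y_i$. Given $\theta^*$, the competitor's true transcript has law $P_f$ and the replayed transcript has law $P_{\hat f}$. Let $\Delta_t$ be the unconditional mean of $H^2(P_f,P_{\hat f})$.

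Apply Lemma~\ref{lem:transfer} and then average. Labeled points contribute nothing. The seed $\xi_t$ is independent of $Q$ and the earlier history jointly, so
\[
\Delta_t\le192\,\E\sum_{i\in Q\cap U_{t-1}}e_{t,i},
\qquad
\E\sum_{i\in Q\cap U_{t-1}}\bar g_{t,i}=\E\sum_{i\in Q\cap U_{t-1}}\tilde g_{t,i}.
\]
With $\Delta=\frac1T\sum_t\Delta_t$, the definition of $\omega$ gives
\[
\Delta\le192\,\omega+\frac{192}{\alpha T}\,\E\sum_{i\in Q}\sum_{t=1}^T\tilde g_{t,i}\one\{i\in U_{t-1}\}.
\]
Now condition instead on $Y$, all seeds and the competitor's coins. This fixes $Q$ and leaves the law of the budgets unchanged. By Lemma~\ref{lem:cum}, the last expectation is at most $5k\log(1+n)/\lambda$. Hence $2\Delta\le\eps_T$.

The true and replayed experiments generate $\tau$, the history before round $\tau$, $\xi_\tau$, $\theta^*$ and the coins in the same way. They differ only in the conditional law of the transcript, so their joint laws are at squared Hellinger distance $\Delta$. Applying~\eqref{eq:tri} to the loss gives $\sqrt{\hat R_T}\le\sqrt{R_\rho}+\sqrt{2\Delta}$. The last claim of the theorem follows by squaring and using $R_T\le1$. \qed

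For the corollary, let $\rho$ be the given learning algorithm. Since $\theta_\tau$ fits the acquired labels, the replay is a run of $\rho$ on $\theta_\tau$. Given the coins, both transcripts are deterministic, so $\Delta$ is the probability that they differ. Suppose $\mathrm{dist}(\theta_\tau,\theta^*)>2\gamma$. With probability at least $1/2$ over the coins both runs succeed, and then their outputs, and hence their transcripts, differ. So the event in question has probability at most $2\Delta\le\eps_T$. \qed

\subsection{The Failing Sampler of Sec.~\ref{sec:examples}}\label{app:example}

Let $\theta_t,\theta'_t$ be the independent posterior draws that the two runs return if they succeed, drawn independently of whether they do. For the analysis take $\hat f_t=f_{\theta_t}$. This does not affect $R_T$, because \CD\ reads only the scores.

Let $\FF_t$ consist of the vectors $\phi^{\theta,\theta'}=(H^2(f_\theta(i),f_{\theta'}(i)))_i$, so that $|\FF_t|\le|\Theta|^2\le e^D/n$. Put $X_t=\sum_{i\in S_{t-1}}\phi_i^{\theta_t,\theta'_t}$. Given the history, $(\theta_t,\theta'_t)$ and $(\theta_t,\theta^*)$ have the same law. Hence
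\[
\bar g_{t,i}\ge p^2\bigl(e_{t,i}-\Pr[X_t>D\mid\text{history}]\bigr),
\qquad\text{so}\qquad\omega\le n\max_t\Pr[X_t>D].
\]

We bound this tail by a standard likelihood argument. Fix the earlier seeds and the budgets, so that acquisition is a deterministic policy. Let $P_\theta(\ell)$ be the probability of its transcript $\ell$ under $\theta$. The probability of $(\ell,\theta_t,\theta'_t)=(\ell,\theta,\theta')$ is
\[
\frac{\pi(\theta)P_\theta(\ell)\,\pi(\theta')P_{\theta'}(\ell)}{\sum_{\vartheta}\pi(\vartheta)P_\vartheta(\ell)}
\le\sqrt{\pi(\theta)\pi(\theta')P_\theta(\ell)P_{\theta'}(\ell)} .
\]
Since $(1-h)e^h\le1$, induction over the queries gives
\[
\sum\nolimits_\ell\sqrt{P_\theta(\ell)P_{\theta'}(\ell)}\,\exp\Bigl(\sum\nolimits_{i\in\ell}\phi^{\theta,\theta'}_i\Bigr)\le1 .
\]
Therefore $\E e^{X_t}\le(\sum_\theta\sqrt{\pi(\theta)})^2\le|\Theta|$, and $\omega\le n|\Theta|e^{-D}\le1/n$.

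\section{Lower Bounds}\label{app:lower}

\subsection{A Trainer That Reveals Points Slowly}

Let $V=T\log(1+b/D)$, or $V=bT/D$ if the rule sees every seed. Put
\[
M=\max\{k,\ \lceil12000\,V/\log n\rceil\}.
\]
Since $V\le bT\le n^{1/5}$, we have $M\le n^{1/4}$ for large $n$. Take $M$ disjoint \emph{sectors} of the pool, each of size $m$, the largest power of two not exceeding $n/M$. Then $m\ge n^{3/4}/2$, so for large $n$ we have $\log_2m\ge\log n$ and $bT\le\sqrt m/64$.

Hide a uniformly random point $z_j$ in each sector $j$, independently. In each round the trainer picks a sector $j$ uniformly at random. It \emph{displays} the largest dyadic interval of that sector that contains $z_j$ and holds at most $D$ labeled points. Its score vector is the indicator of this interval. There are at most $2n\le e^D/n$ dyadic intervals, so every run is sound, and $\bar g_{t,z_j}=1/M$ for all $j$. A rule that sees every seed is shown all $M$ sectors in each round.

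\begin{lemma}[Hidden Points]\label{lem:hidden}
If the labels are independent of $z_1,\dots,z_M$, then every rule labels at most $M/32$ of these points in expectation.
\end{lemma}

\begin{proof}
Let $I_j$ be the interval last displayed in sector $j$, initially the whole sector. Let $d_j$ be its depth. Let $v_jD$ be the number of labeled points it held when displayed, so $v_j\in[0,1]$, and initially $v_j=0$.

The maximal dyadic intervals holding at most $D$ labeled points partition a sector. The partition is determined by the labeled set and only becomes finer. A display reveals exactly which cell contains $z_j$. So, given everything the rule has seen, the $z_j$ are independent and uniform on the intervals $I_j$.

We track the potential $\Phi=\sum_j(d_j+16v_j)$. Suppose sector $j$ is displayed after receiving $\beta D$ labels since its last display, or since the start. The interval $I_j$ now holds $v'D$ labeled points, with $v'\le v_j+\beta$. If $v'\le1$, the same interval is displayed and $\Phi$ rises by at most $16\min\{\beta,1\}$.

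Suppose $v'>1$. The depth rises by more than $d$ only if $z_j$ lies in a subinterval $d$ levels below $I_j$ that holds more than $D$ labeled points. At most $v'$ of the $2^d$ subintervals do. The expected rise in depth is thus at most
\[
\sum\nolimits_{d\ge0}\min\{1,v'2^{-d}\}\le\log_2(1+\beta)+3 .
\]
The new interval lies in the half of $I_j$ that contains $z_j$, so the new value of $v_j$ has mean at most $v'/2$. If $\beta\le1/4$, then $v_j>3/4$, and the expected change in $\Phi$ is at most
\[
4+16\Bigl(\frac{v_j+1/4}{2}-v_j\Bigr)=6-8v_j<0 .
\]
If $\beta>1/4$, the expected change is at most $\log_2(1+\beta)+19$.

In every case the expected change is at most $90\log(1+\beta)$. The values of $\beta$ over all displays sum to at most $bT/D$. With $T$ displays, concavity gives $\E\Phi\le90\,T\log(1+b/D)$ at the end. With any number of displays, $\E\Phi\le90\,bT/D$. In both settings, $\E\sum_jd_j\le90V$.

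The expected number of sectors that end with $d_j>\frac12\log_2m$ is therefore at most $180V/\log n\le M/64$. In any other sector, $z_j$ is uniform on at least $\sqrt m$ points, so it is labeled with conditional probability at most $bT/\sqrt m\le1/64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eps=\min\{1,k/(\alpha M)\}$. If $M=k$ then $\eps=1$, and otherwise $M\le24000\,V/\log n$. In both cases
\[
\eps\ge\tfrac1{24000}\min\{1,\ k\log n/(\alpha V)\}.
\]
Choose a uniformly random set $J$ of $k$ sectors, and call the points $z_j$ with $j\in J$ \emph{relevant}. Each value of $(z,J)$ defines an instance, in which the competitor queries the relevant points. It suffices to bound the regret on average over $(z,J)$. Since $1/M\ge\alpha\eps/k$, the trainer is $(\alpha,D)$-cautious provided that $e_{t,i}\le\eps/k$ at unlabeled relevant points and $e_{t,i}=0$ at the other unlabeled points.

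\paragraph{Part (a).} For each relevant point, with probability $\eps/(2k)$ it is the only point with label $1$. With the remaining probability $1-\eps/2$, all labels are $0$. The loss is the indicator of failing to output $Y$, so $R_\rho=0$. The model predicts $0$ at unlabeled points. Its posterior error is at most $(\eps/2k)/(1-\eps/2)\le\eps/k$ at a relevant point and zero elsewhere, as required.

When only zeros have been seen, the all-zero vector is a Bayes action. It is wrong exactly when a positive point was missed. Until a positive point is labeled, the run coincides with the run on all-zero labels, and that run does not depend on $J$. By Lemma~\ref{lem:hidden}, the average of $R_T$ is at least $\frac{\eps}{2}\cdot\frac{31}{32}\ge\eps/4$.

\paragraph{Part (b).} Let $\theta^*$ be a uniform sign, let the loss be $\one\{a\ne\theta^*\}$, and put $\delta=\sqrt{\eps/(4k)}$. Labels are signs, with mean $\theta^*\delta$ at relevant points and mean $0$ elsewhere. The model predicts a fair sign everywhere. Its error is $1-\frac12(\sqrt{1+\delta}+\sqrt{1-\delta})\le\delta^2\le\eps/k$ at a relevant point and zero elsewhere, as required.

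Let $\E_0$ denote expectation under fair labels, and let $s$ be the sum of the $k$ relevant labels. Their likelihood ratios against fair labels are
\[
\Lambda_\pm=(1-\delta^2)^{k/2}\exp(\pm s\operatorname{artanh}\delta).
\]
We have $(1-\delta^2)^{k/2}\ge(1-k\delta^2)^{1/2}\ge\sqrt3/2$. Also $\E_0|s|\ge\sqrt{k/3}$, by H\"older's inequality with $\E_0s^2=k$ and $\E_0s^4\le3k^2$. The competitor's Bayes decision therefore satisfies
\[
\tfrac12-R_\rho=\tfrac14\,\E_0|\Lambda_+-\Lambda_-|\ge\tfrac12(1-\delta^2)^{k/2}\,\delta\,\E_0|s|\ge\delta\sqrt k/4 .
\]

Let $P_+$, $P_-$ and $P_0$ be the laws of the rule's entire run under $\theta^*=1$, $\theta^*=-1$ and fair labels. Let $N$ be the number of relevant points that it labels. The chain rule for relative entropy gives
\[
\mathrm{KL}(P_0\|P_\pm)=-\tfrac12\log(1-\delta^2)\,\E_0N\le\delta^2\,\E_0N .
\]
By the triangle and Pinsker inequalities,
\[
\tfrac12-R_T\le\tfrac12\mathrm{TV}(P_+,P_-)\le\delta\sqrt{\E_0N/2}.
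\]
The law $P_0$ does not depend on $J$, so by Lemma~\ref{lem:hidden} the average of $\E_0N$ is at most $k/32$. By Jensen's inequality, the average of $\frac12-R_T$ is at most $\delta\sqrt k/8$. The average regret is thus at least $\delta\sqrt k/8=\sqrt\eps/16$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

In both parts, one point $z$ has a fair random label in $\{0,1\}$ and all other labels are $0$. We take $\theta^*=Y$, the task is to output $Y$, and the model predicts $0$ at unlabeled points. Then $R_\rho=0$ with $k=1$, and $R_T=\frac12\Pr[z\notin S_T]$. A trainer whose runs are all sound and give $z$ a score of at least $\alpha$ is $(\alpha,D)$-cautious.

\paragraph{Part (a).} We formalize Sec.~\ref{sec:greedy}. Let $q=\lfloor\sqrt{n-1}\rfloor\ge\sqrt n/2$, and take $q$ disjoint blocks of $q$ points that avoid $z$. The score vector is the indicator of $z$ together with the first block that has no labeled point. Such a block exists because $bT<q$. There are $q$ possible score vectors, and each run has mass at most $1$ on the labeled set, so all runs are sound. In each round a memoryless rule picks $z$ with probability at most $b/(q+1)$. Hence $\Pr[z\in S_T]\le1/2$.

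\paragraph{Part (b).} Let $W_s\ge n/2$ be the total weight of the unlabeled points in round $s$. First suppose $\eta\le1280\,\alpha/D$. Give $z$ the score $\alpha$ and all other points the score $0$. The weight of $z$ never exceeds $e^{\alpha\eta T}\le\sqrt n$, so $\Pr[z\in S_T]\le2T/\sqrt n\le1/2$.

Now suppose $\eta>1280\,\alpha/D$. Take $2T$ disjoint blocks of $2T$ points that avoid $z$. The \emph{planned} scores give $\alpha$ to $z$ in every round. They give $1$ to the points of block $j$ in the rounds $t$ with $\lfloor(1-4\alpha)j\rfloor<t\le j$, and are $0$ otherwise. If the planned vector has mass above $D$ on the labeled set, the trainer scores only $z$ instead. There are at most $T+1$ possible score vectors, so all runs are sound. It suffices to show that, under the planned scores, with probability $1-o(1)$ the point $z$ is never picked and the mass never exceeds $D$.

Put $x=4\alpha\eta$. In round $s$, each block $j\le s$ has cumulative score at least $4\alpha j$ and at least $T$ unlabeled points. Hence
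\[
W_s\ge T\sum\nolimits_{j=1}^se^{xj}\ge\max\bigl\{e^{xs},\ T(e^{xs}-1)/x\bigr\}.
\]
The probability of picking $z$ in round $s$ is thus at most $e^{xs/4}/\max\{n/2,e^{xs}\}\le(2/n)^{3/4}$. Summed over the rounds, this is $o(1)$.

The planned vector of round $t$ is supported on $z$ and the blocks $j\ge t$. For $s\le t-4$ and $j\ge t$, the cumulative score of block $j$ in round $s$ is at most the positive part of
\[
4\alpha s-(1-4\alpha)(j-s)+1\ \le\ 4\alpha s-(j-s)/4 .
\]
Each of its points therefore has weight at most $1+(e^{xs}-1)e^{-\eta(j-s)/4}$. Whatever the past, round $s$ picks from the blocks $j\ge t$ with probability at most
\[
p_s=8T^2/n+2x\sum\nolimits_{j\ge t}e^{-\eta(j-s)/4}.
\]
Since $\sum_{d\ge1}de^{-\eta d/4}\le16/\eta^2$, we get
\[
\sum\nolimits_{s\le t-4}p_s\le8T^3/n+128\,\alpha/\eta\le1+D/10 .
\]
Let $X$ count these picks over the rounds $s\le t-4$. Then $\E e^X\le\exp(2+D/5)$, so $\Pr[X>D-4]\le e^{6-0.8D}$. If $X\le D-4$, the planned vector has mass at most $D$ on the labeled set, even after counting $z$ and the last three picks. Since $D\ge2\log n$, a union bound over $t$ completes the proof. \qed

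\section{Discussion of Limitations \& Future Work}

Our guarantees are averages over a prior, and we do not prove that any deep learning pipeline is cautious. Disagreement between training runs has been observed to track error on average over a data set~\cite{jiang}. Theorem~\ref{thm:main} needs a one-sided version of this on the competitor's queries. Softmax uncertainty also ceases to be sound when it stays large on many noisy labeled points, which is why the third example of Sec.~\ref{sec:examples} uses disagreement.

The parameter $D$ is a description length and can be very large for modern networks. Theorem~\ref{thm:lower} shows that the dependence on $D$ cannot be improved under our assumptions, so a better bound would require more structure in the trainer. Under label noise we bound the Bayes risk and the replay risk. The guarantee for the trainer's own classifier is proved only without noise.

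The lower bounds concern rules that run the trainer on the labels actually acquired. They do not cover training on invented labels. Theorem~\ref{thm:sep}(b) does not cover the adaptive learning rates of \textsc{AdaProd}$^+$. Finally, we have not optimized the constants or evaluated \CD\ experimentally.

\end{document}
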